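# THE EXACT RATE OF INDEPENDENCE IN A WIDE RANDOM NET

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Horibe [9] proposed to pass patterns through a layered random net of AND-neurons and OR-neurons, so that the dependences among their components disappear before classification. All his patterns stimulate the same fraction $\rho$ of the $n$ input points. Treating this area as exactly preserved, he showed that the intersecting area of two patterns tends to $\rho$ as the number $L$ of layers grows [9, Lemma 5]. He deduced that, for one given category, a fixed number of outputs become independent [9, Lemma 6].

A classifier needs independence under all its $K$ categories in the same net. Adding up the estimates of [9] bounds the largest dependence by $O(\sqrt{K/L})$. In the same way, the intersecting area of $m$ patterns is near $\rho$ when $L$ is much larger than $m$. We determine how far these two statements can be improved. Both answers are given by
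$$\theta(m,L)=\frac{3(\log\log m)^2}{\pi^2L}.$$

We first work in the wide net, the limit in which areas are exactly preserved. Suppose that there are $m\ge e^{\alpha n}$ patterns of area $\rho$, where $\alpha>0$ is fixed and $n\to\infty$. If $\theta(m,L)\to0$, their intersecting area is $\rho-(1+o(1))\theta(m,L)$. For the worst system of $K\le m$ categories fixed in advance, the expected largest dependence among $s$ outputs is
$$(1+o(1))\binom s2\rho^{s-2}\,\frac{9(\log\log K)^4}{\pi^4L^2},$$
provided that $K\to\infty$ and $\theta(K,L)\to0$. The last condition is also necessary for the dependence to vanish. Thus the depth can be lowered from the scale $K$ to the scale $(\log\log K)^2$, and no further.

Two more results follow. When patterns of all areas are admitted, a neuron of the wide net turns into a threshold function of the area. We find the profile of this convergence at depths of order $n\log^2n$ and beyond. We also treat the finite net with the widths and the pattern space of [9]. There the pairwise dependence under the worst category, now allowed to depend on the net, has order $\min(1,L^{-2}\log^4n)+1/\log n$. No depth removes the second term.

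A neuron of the wide net is a random balanced AND/OR tree. Fournier, Gardy and Genitrini [4] found the limit law of such trees, and the speed of convergence, for a fixed number of variables. Related layered circuits are studied in [10], [12]. To our knowledge the dependence on the number of variables or of patterns has not been determined before.

The constant $3/\pi^2$ comes from the theorem of Auffinger and Cable [2] on Pemantle's min-plus tree; see also [1], [11], and [6], [13] for its connections with series-parallel graphs and Boolean trees. Our Lemma 1 adapts their estimate to a general leaf distribution. The main new steps are Lemmas 2 and 3. They carry that estimate over to arbitrary sets of patterns of equal area, with a relative error that stays small however large $L$ is.

## 2. General concept and motivation.

A *pattern* is a vector $f\in\{0,1\}^n$, and its *area* is the fraction of its components equal to 1. A *category* is a probability distribution $P$ on a set $F$ of patterns. Once the net is fixed, each neuron is a function $x\colon F\to\{0,1\}$, and $f$ *excites* it if $x(f)=1$. We write $E_P$ for expectation over patterns, and $\mathcal E$ and Prob for expectation and probability over nets. Logarithms are natural.

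As in [9], the dependence among neurons $x_1,\dots,x_s$ is measured by
$$U_P^{(s)}=E_P[x_1\cdots x_s]-E_P[x_1]\cdots E_P[x_s].$$
For $s$ output neurons chosen at random, put
$$D_s(K,L)=\sup_{P^{(1)},\dots,P^{(K)}}\ \mathcal E\max_{k\le K}\bigl|U^{(s)}_{P^{(k)}}\bigr|.$$
Here the categories are chosen before the net is drawn.

Call a neuron *live* on $F$ if it is not constant on $F$. The following observation reduces lower bounds on dependence to counting live neurons.

**PROPOSITION.** *If $x_1$ and $x_2$ are both live, then $\max_P|U_P^{(2)}|=1/4$, and the maximum is attained by a uniform distribution on two patterns. Otherwise $U_P^{(2)}=0$ for every $P$.*

*Proof.* A covariance of two bits is at most $1/4$ in absolute value, and it vanishes if one bit is constant. If both neurons are live, the points $(x_1(f),x_2(f))$ do not all lie on one side of the unit square. Hence two of them are opposite corners, and the corresponding patterns give covariance $\pm1/4$. ∎

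## 3. The finite net and the wide net.

The layer $\mathcal L_0$ consists of the $n$ input points. For $1\le r\le L$, the layer $\mathcal L_r$ has $N_r/2$ AND-neurons and $N_r/2$ OR-neurons. Each neuron has two input lines, and all lines are attached independently and uniformly to $\mathcal L_{r-1}$.

By a *tree* of height $r$ we mean a complete binary tree whose internal nodes are independently AND or OR with probability $1/2$.

Choose $s$ neurons of $\mathcal L_L$ independently and uniformly, and follow their lines back to $\mathcal L_r$. Each neuron met is a uniform draw from its layer, and its own lines are fresh unless it has been drawn before. We therefore obtain $s$ independent trees of height $L-r$, with independent uniform leaves in $\mathcal L_r$, except on an event of probability at most
$$s^24^L\big/\min_{j>r}N_j. \tag{1}$$
The *wide net* is the limit $N_1,\dots,N_L\to\infty$. Its outputs are independent trees of height $L$ whose leaves are independent uniform input points. Sections 5–9 concern this net.

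Complementing all signals and interchanging AND with OR preserves the law of either net. We call this *duality*.

If the leaves of a tree carry independent, identically distributed bits, the probability of a 1 is the same at every height. Suppose now that they carry independent, identically distributed pairs of bits, propagated componentwise. Let $a_r,b_r$ be the probabilities of $(1,0),(0,1)$ at height $r$. Averaging over the two kinds of node gives $a_{r+1}=a_r-a_rb_r$ and $b_{r+1}=b_r-a_rb_r$. For $a_0=b_0$ this is the recursion of [9, Lemma 5]. The reciprocal of $\min(a_r,b_r)$ increases by at least 1 at each step, so
$$a_r-b_r=a_0-b_0,\qquad \min(a_r,b_r)\le 1/r. \tag{2}$$

## 4. Assumptions on the pattern space.

Until Section 9, $F$ is any set of $m\ge2$ patterns with a common area $\rho$. For nonempty $S\subset F$, let $\pi_i(S)$ be the fraction of the patterns of $S$ whose $i$-th component is 1. Define the *spread* of $F$ by
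$$\delta(F)=\min_{S\subset F,\ |S|>\sqrt m}\ \frac1n\sum_{i=1}^n\pi_i(S)(1-\pi_i(S)).$$
By concavity $\delta(F)\le\rho(1-\rho)$.

The sum over $i$ is half the mean Hamming distance between two independent uniform elements of $S$. These differ with probability at least $1/2$. Hence
$$\delta(F)\ge c/4\quad\text{if distinct patterns of $F$ have distance at least }cn. \tag{3}$$
The entropy of a bit of mean $u$ is at most $2\sqrt{u(1-u)}$. Subadditivity of entropy therefore gives $\log|S|\le2\sum_i\sqrt{\pi_i(S)(1-\pi_i(S))}$. By the Schwarz inequality,
$$\delta(F)\ge\alpha^2/16\quad\text{if }m\ge e^{\alpha n}. \tag{4}$$
In the latter case, for fixed $\alpha$ and $n\to\infty$, we have $\theta(m,L)\sim\theta_n$, where
$$\theta_n=\frac{3\log^2n}{\pi^2L}.$$

## 5. Changes of the exciting cost.

Give the leaves of a tree independent *costs* $0,1,\infty$ with probabilities $z,\beta,1-z-\beta$. An AND-node adds the costs of its children, and an OR-node takes their minimum. Let $H_r$ be the cost at height $r$, and put $\Phi_r(y)=\operatorname{Prob}(H_r\le y)$ for $0\le y<\infty$.

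For a measure $\nu$ on $(0,\infty)$, write
$$Q_\nu(y)=(\nu\otimes\nu)\{(u,v):u\le y,\ v\le y,\ u+v>y\}.$$
Let a law on $[0,\infty]$ have distribution function $\Phi$ and restriction $\nu$ to $(0,\infty)$. The minimum of two independent samples has distribution function $2\Phi-\Phi^2$, and their sum has $\Phi^2-Q_\nu$. One layer therefore acts by
$$\mathcal T\Phi=\Phi-\tfrac12Q_\nu. \tag{5}$$
The map $\mathcal T$ preserves order, because sum and minimum are increasing functions. Also $\Phi_r(0)=z$, and by (5) the function $G_r=\Phi_r-z$ does not depend on $z$.

For $\beta=1$ the next lemma is essentially contained in [2], whose comparison method we follow. We give a full proof because uniformity in $\beta$ is needed.

**LEMMA 1.** *As $y\to\infty$, uniformly in $L\ge1$, $z$ and $\beta$,*
$$(1-o(1))\min\Bigl(\beta,\frac{3\log^2y}{\pi^2L}\Bigr)\le G_L(y)\le(1+o(1))\frac{3\log^2y}{\pi^2L}.$$

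*Proof.* Let $R=\{(u,v)\in(0,1]^2:u+v>1\}$. Then
$$\iint_R\frac{du\,dv}{uv}=\int_0^1\frac{-\log(1-u)}u\,du=\frac{\pi^2}6.$$

*Upper bound.* We may take $z=0$ and then, by monotonicity, $\beta=1$. Fix $\kappa>3/\pi^2$. Choose $0<\eta<1/2$ so that the integral $J$ of $1/(uv)$ over $R\cap[\eta,1]^2$ satisfies $2\kappa J>1$. For a large constant $B$, put $g(y)=\kappa(B+\log y)^2$ for $y\ge1$ and $g(y)=0$ for $y<1$. With $t_0=\kappa B^2$, we show that
$$G_r\le\min\bigl(1,\ g/(t_0+r)\bigr).$$
This holds for $r=0$. Assume it for $r$, put $t=t_0+r$, and let $\mu$ be the measure with distribution function $\min(g,t)$. By (5),
$$G_{r+1}\le g/t-Q_\mu/(2t^2).$$
Since $1/t-1/t^2\le1/(t+1)$, it suffices to prove $Q_\mu(y)\ge2g(y)$ when $y\ge1$ and $g(y)<t+1$.

For such $y$, the measure $\mu$ on $[1,y]$ consists of an atom $t_0$ at 1 and of the density $2\kappa(B+\log u)/u$, from which a mass at most 1 has been removed. There are three cases.

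* If $y<2$, then $Q_\mu(y)\ge t_0^2$.
* If $2\le y\le1/\eta$, pairing the atom with $(y-1,y]$ gives $Q_\mu(y)\ge t_0(2\kappa B\eta-1)$.
* If $y>1/\eta$, put $b=B+\log y$. Using only the interval $[\eta y,y]$ gives
$$Q_\mu(y)\ge4\kappa^2J(b+\log\eta)^2-4\kappa b\log(1/\eta).$$

In each case the bound exceeds $2g(y)$ once $B$ is large in terms of $\kappa$ and $\eta$. This completes the induction. Thus $G_L(y)\le\kappa(B+\log y)^2/L$, and $\kappa$ can be taken arbitrarily near $3/\pi^2$.

*Lower bound.* Assume $\beta>0$. Fix $0<\eta<1$ and put $J_\eta=\iint_R(uv)^{-1-\eta}du\,dv$. This is finite and tends to $\pi^2/6$ as $\eta\to0$. For $0<a\le\eta\beta$, put $\xi_0=\beta/a-1/\eta$ and define
$$w(\xi)=a\min(1,e^{-\eta(\xi-\xi_0)})\quad(\xi\ge0),\qquad w(\xi)=0\quad(\xi<0),\qquad W(\xi)=\int_{-\infty}^\xi w.$$
Then $W(\infty)=\beta$ and $W(\xi)\ge\min(a\xi,\beta-a/\eta)$. With $c=aJ_\eta/2$, we claim that
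$$G_r(y)\ge W(\log y-cr)\qquad(y>0).$$
This holds for $r=0$. For the inductive step put $\xi=\log y-cr$. Only the case $\xi>c$ needs proof. Let $\nu$ have distribution function $W(\log(\cdot)-cr)$. Since $w(\xi+\log u)\le w(\xi)u^{-\eta}$ for $0<u\le1$, we have
$$Q_\nu(y)\le J_\eta w(\xi)^2\le2cw(\xi).$$
As $w$ is nonincreasing on $[0,\infty)$, formula (5) gives $G_{r+1}(y)\ge W(\xi)-cw(\xi)\ge W(\xi-c)$. This proves the claim.

Now let $\lambda=\log y\ge2/\eta$, put $d=\min(\beta,\lambda^2/(2J_\eta L))$, and choose $a=2d/\lambda$. Then
$$a(\lambda-cL)=2d-2d^2J_\eta L/\lambda^2\ge d,\qquad \beta-a/\eta\ge d\bigl(1-2/(\eta\lambda)\bigr).$$
Hence $G_L(y)\ge d(1-2/(\eta\lambda))$. Let $y\to\infty$ and then $\eta\to0$. ∎

## 6. Changes of the exciting probability.

Give the leaves independent copies of a random number $p_0\in[0,1]$. Let an AND-node form $p'p''$ from the numbers of its children, and let an OR-node form $p'+p''-p'p''$. Denote the number at height $r$ by $p_r$. Its mean does not depend on $r$.

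In this section $p_0$ is the constant $\rho\in(0,1)$. Then $p_L$ is the conditional probability, given the kinds of the nodes, that a fixed pattern of area $\rho$ excites the root. Applying (2) to pairs of independent bits of mean $\rho$ gives
$$\mathcal E[p_r(1-p_r)]\le1/r. \tag{6}$$

**LEMMA 2.** *Let $p_0=\rho$. As $\ell\to\infty$, uniformly in $L\ge1$ and $\rho$,*
$$\operatorname{Prob}(p_L\ge e^{-\ell})\le\rho+(1+o(1))\frac{3\log^2\ell}{\pi^2L}.$$

*Proof.* We may assume $L\ge3\log^2\ell/\pi^2$, since otherwise the bound is trivial. Put $r=\lceil L/\log\ell\rceil$, so that $r=o(L)$, and put $X=-\log p_L$.

Fix the kinds of all nodes. Each node $v$ of height $r$ then has a number $p(v)$. For $0\le u\le1$, let $\mathbf P_u$ make bits $\omega_v$ at these nodes independent, with means
$$\frac{e^up(v)}{1-p(v)+e^up(v)}.$$
Let $|\omega|=\sum_v\omega_v$, and let $Y(\omega)$ be the least number of these bits that must be changed to excite the root. Thus $\mathbf P_0(Y=0)=p_L$.

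Both $|\omega|+Y$ and the indicator of $\{Y=0\}$ are nondecreasing in $\omega$. Nondecreasing functions of independent bits have nonnegative covariance (Harris [7]). Hence
$$\frac d{du}\log\mathbf P_u(Y=0)=\mathbf E_u\bigl[\,|\omega|\bigm|Y=0\bigr]-\mathbf E_u|\omega|\ \ge\ \mathbf E_uY\ \ge\ \mathbf E_1Y.$$
This differential inequality is a known device of percolation theory [5]. Integrating it over $[0,1]$ gives
$$X\ge\mathbf E_1Y. \tag{7}$$

Now draw the kinds at random, and then draw $\omega$ from $\mathbf P_1$. The bits $\omega_v$ are independent of one another and of the nodes above them. Passing from $u=0$ to $u=1$ raises a mean $p$ by at most $2p(1-p)$. So by (6) the bits have a common mean $z\le\rho+2/r$. The variable $Y$ is the cost of a tree of height $L-r$ with leaf costs $1-\omega_v$. Lemma 1 gives
$$\operatorname{Prob}(Y\le\ell\log\ell)\le\rho+\frac{2\log\ell}L+(1+o(1))\frac{3\log^2\ell}{\pi^2L}. \tag{8}$$

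Put $d=\operatorname{Prob}(X\le\ell)-\rho$. On $\{X\le1\}$ we have $X\le e^2p_L(1-p_L)$, and on $\{X>1\}$ we have $p_L\le2p_L(1-p_L)$. By (6),
$$\mathcal E[X;X\le1]\le8/L,\qquad \operatorname{Prob}(X\le1)\ge\rho-\mathcal E[p_L;X>1]\ge\rho-2/L.$$
Consequently $\mathcal E[X;X\le\ell]\le\ell(d+10/L)$. By (7) and Markov's inequality,
$$\operatorname{Prob}(X\le\ell,\ Y>\ell\log\ell)\le(d+10/L)/\log\ell.$$
Adding this to (8) and solving for $d$ proves the lemma. ∎

Let $\xi$ be an independent exponential variable of mean 1, and let $j\ge1$ be fixed. Then $\min(1,Mp)^{1/j}$ is the probability that $p\ge e^{-\log M-j\xi}$. Apply Lemma 2 with $\ell=\log M+j\xi$, and use the concavity of $\log^2$ on $[e,\infty)$. As $M\to\infty$, uniformly in $L$ and $\rho$,
$$\mathcal E\bigl[\min(1,Mp_L)^{1/j}\bigr]\le\rho+(1+o(1))\theta(M,L). \tag{9}$$
For $M\ge2$, one of $Mp$ and $M(1-p)$ is at least 1, so
$$\min(1,Mp(1-p))^{1/j}\le\min(1,Mp)^{1/j}+\min(1,M(1-p))^{1/j}-1.$$
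Thus (9) and its dual give
$$\mathcal E\bigl[\min(1,Mp_L(1-p_L))^{1/j}\bigr]\le(2+o(1))\theta(M,L). \tag{10}$$

## 7. The intersecting area of many patterns.

Let $A_r$ be the set of patterns in $F$ that excite a tree of height $r$. Put
$$\sigma_L^-=\operatorname{Prob}(A_L=F),\qquad\sigma_L^+=\operatorname{Prob}(A_L\ne\emptyset).$$
These are the areas of the intersection and of the union of all the output patterns. A neuron is live with probability $\sigma_L^+-\sigma_L^-$.

To bound $\sigma_L^+$ from below, we must show that a small exciting probability is actually realized by some member of $F$. The members of $F$ may be strongly correlated. We avoid estimating their correlations by replacing one subtree at a time, in the manner of Lindeberg, for all subsets of $F$ at once. The point of the next lemma is that its error does not grow with the height.

**LEMMA 3.** *Let $0<t<1$ and $0\le\beta\le\delta(F)$. Let $p_0$ equal $t$ with probability $\beta$, equal $1$ with probability $\rho-\beta t$, and equal $0$ otherwise. Let $\psi\colon\mathbb R\to\mathbb R$ be concave, with a derivative of Lipschitz constant $\Lambda$. Then, for every $S\subset F$ and $r\ge0$,*
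$$\mathcal E\psi(|S\cap A_r|)\ge\mathcal E\psi(|S|p_r)-\Lambda\beta\sqrt m\,|S|.$$

*Proof.* The law of $p_0$ exists because $\beta\le\rho(1-\rho)$, and its mean is $\rho$. We use induction on $r$, for all $S$ and $\psi$ together. The empty set is trivial.

For $r=0$, put $\chi(u)=\psi(|S|u)-(1-u)\psi(0)-u\psi(|S|)$. This function is concave and vanishes at 0 and 1. Therefore
$$0\le\chi(t)\le\Lambda|S|^2,\qquad\chi(u)\ge\chi(t)\,u(1-u)\quad(0\le u\le1).$$
The numbers $\pi_i(S)$ have average $\rho$, so
$$\mathcal E\psi(|S\cap A_0|)-\mathcal E\psi(|S|p_0)=\frac1n\sum_i\chi(\pi_i(S))-\beta\chi(t).$$
If $|S|>\sqrt m$, this is at least $(\delta(F)-\beta)\chi(t)\ge0$. Otherwise it is at least $-\beta\Lambda|S|^2\ge-\Lambda\beta\sqrt m\,|S|$.

For the inductive step, let $A',A''$ be copies of $A_r$ and let $p',p''$ be copies of $p_r$, all four independent. Write $\epsilon=\Lambda\beta\sqrt m\,|S|$.

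At an AND-node, first fix $A'$ and apply the hypothesis to the set $S\cap A'$, whose mean size is $\rho|S|$. Then fix $p''$ and apply it to $S$ and the function $y\mapsto\psi(yp'')$, whose constant is at most $\Lambda p''$. We obtain
$$\mathcal E\psi(|S\cap A'\cap A''|)\ge\mathcal E\psi(|S\cap A'|p'')-\rho\epsilon\ge\mathcal E\psi(|S|p'p'')-2\rho\epsilon.$$

At an OR-node, first fix $A'$ and apply the hypothesis to $S\setminus A'$ and $y\mapsto\psi(|S\cap A'|+y)$. Then fix $p''$ and apply it to $S$ and $y\mapsto\psi(y+(|S|-y)p'')$, whose constant is at most $\Lambda(1-p'')$. Each step loses at most $(1-\rho)\epsilon$ in the mean, so
$$\mathcal E\psi(|S\cap(A'\cup A'')|)\ge\mathcal E\psi\bigl(|S|(p'+p''-p'p'')\bigr)-2(1-\rho)\epsilon.$$
The average of the errors for the two kinds of node is $\epsilon$. ∎

**LEMMA 4.** *As $m\to\infty$, uniformly in $n$, $\rho$, $F$ and $L\ge1$, each of $\sigma_L^+-\rho$ and $\rho-\sigma_L^-$ lies between*
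$$(1-o(1))\min\bigl(\delta(F),\theta(m,L)\bigr)\qquad\text{and}\qquad(1+o(1))\theta(m,L).$$
*The upper bound on $\sigma_L^+$ also holds for any collection of at most $m$ patterns of areas at most $\rho$, and dually for $\sigma_L^-$.*

*Proof.* By duality it suffices to treat $\sigma_L^+$. Given the kinds of the nodes, a pattern of area at most $\rho$ excites the root with probability at most $p_L$, where $p_0=\rho$. Hence $\sigma_L^+\le\mathcal E\min(1,mp_L)$, and (9) gives the upper bound.

For the lower bound, fix $0<t<1$ and take $p_0$ as in Lemma 3, with $\beta=\min(\delta(F),\theta(m,L))$. Use $S=F$ and
$$\psi(y)=1-(1-m^{-7/8}y)_+^2,\qquad\Lambda=2m^{-7/4}.$$
On $[0,\infty)$ this function lies between the indicators of $\{y\ge m^{7/8}\}$ and $\{y>0\}$. Lemma 3 therefore gives
$$\sigma_L^+\ge\operatorname{Prob}(p_L\ge m^{-1/8})-2\beta m^{-1/4}.$$
Give a leaf the cost $0$, $1$ or $\infty$ according as its number is $1$, $t$ or $0$. By induction $p_L\ge t^{H_L}$. Apply Lemma 1 with $z=\rho-\beta t$ and $y=\log m/(8\log(1/t))$. Since $\log y\sim\log\log m$, we get
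$$\sigma_L^+\ge\rho+(1-t-o(1))\beta.$$
As $t$ can be arbitrarily small, the lemma follows. ∎

## 8. Independence.

**LEMMA 5.** *Fix $\alpha>0$ and $s\ge2$. Let $m\ge e^{\alpha n}$, $K\le m$ and $K\to\infty$, and write $\theta=\theta(K,L)$. If $\theta\to0$, then*
$$D_s(K,L)=(1+o(1))\binom s2\rho^{s-2}\theta^2.$$
*Moreover there is $c_\alpha>0$ such that $D_2(K,L)\ge c_\alpha\min(1,\theta)^2$ for all large $K$ and all $L\ge1$.*

*Proof.* By (4), $\rho$ is bounded away from 0. Fix $K$ categories. Let $\mu_{ik}$ be the mean of $x_i$ under $P^{(k)}$, and put $v_{ik}=\mu_{ik}(1-\mu_{ik})$. Expand the product of the terms $\mu_{ik}+(x_i-\mu_{ik})$ and apply Hölder's inequality. Since $|x_i-\mu_{ik}|\le1$, this gives
$$\bigl|U^{(s)}_{P^{(k)}}\bigr|\le\sum_{T\subset\{1,\dots,s\},\ |T|\ge2}\ \prod_{i\in T}v_{ik}^{1/|T|}\prod_{i\notin T}\mu_{ik}. \tag{11}$$

Condition on the kinds of the nodes of $x_i$, and form $p_L$ with $p_0=\rho$. Then $\mu_{ik}$ has mean $p_L$, and $v_{ik}$ has mean at most $p_L(1-p_L)$. We also have
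$$\max_k\mu_{ik}\le\min\Bigl(1,\sum_k\mu_{ik}\Bigr),\qquad\max_k4v_{ik}\le\min\Bigl(1,4\sum_kv_{ik}\Bigr).$$
Jensen's inequality, (9) and (10) now yield
$$\mathcal E\max_k\mu_{ik}\le\rho+(1+o(1))\theta,\qquad\mathcal E\max_kv_{ik}^{1/j}\le4^{-1/j}(2+o(1))\theta.$$
Replace each factor in (11) by its maximum over $k$, and use the independence of the $s$ trees. When $\theta\to0$, each $T$ of size 2 contributes at most $(1+o(1))\rho^{s-2}\theta^2$, and the larger sets contribute $O(\theta^3)$. This is the upper bound.

For the lower bound, choose $c=c(\alpha)>0$ so that a Hamming ball of radius $cn$ has at most $e^{\alpha n/2}\le\sqrt m$ points. Greedy selection gives a set $F'\subset F$ of $\lfloor\sqrt K\rfloor$ patterns at mutual distances at least $cn$. Take as categories the uniform distributions on the pairs of $F'$, with repetitions to make up the number $K$.

By (3) and Lemma 4, a neuron is live on $F'$ with probability at least $(2-o(1))\min(c/4,\theta)$. Together with the Proposition, this proves the assertion about $D_2$.

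If $\theta\to0$, a neuron is identically 1 on $F'$ with probability $\rho-o(1)$. Suppose that two of the $s$ neurons are live on $F'$ and the others are identically 1 there. By the Proposition, one of the categories then has $|U^{(s)}|=1/4$. There are $\binom s2$ disjoint events of this form, each of probability at least $(4-o(1))\theta^2\rho^{s-2}$. This is the lower bound. ∎

## 9. Patterns of unequal areas.

Now regard a neuron of the wide net as a function on all of $\{0,1\}^n$. For $1\le j\le n$, let $T_j$ be the function that equals 1 on the patterns with at least $j$ ones. For fixed $n$, the law of the neuron tends to the uniform law on $T_1,\dots,T_n$ as $L\to\infty$ [4]. Let $d(n,L)$ be the total variation distance between the two laws.

**LEMMA 6.** *Fix $c>0$. As $n\to\infty$, uniformly for $L\ge cn\log^2n$,*
$$d(n,L)=(1+o(1))\min\Bigl(1,\frac{6n\log^2n}{\pi^2L}\Bigr).$$

*Proof.* Let $q_j$ be the probability that the neuron equals $T_j$. Two nested patterns with $j-1$ and $j$ ones give different outputs with probability exactly $1/n$. Hence $q_j\le1/n$, and
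$$d(n,L)=\sum_{j=1}^n(1/n-q_j).$$
Let $\mathcal U$ be the event that some pattern with $j-1$ ones excites the neuron. Let $\mathcal I$ be the event that every pattern with $j$ ones does. By monotonicity,
$$q_j=\operatorname{Prob}(\mathcal I\setminus\mathcal U)=\operatorname{Prob}(\mathcal I)-\operatorname{Prob}(\mathcal U)+\operatorname{Prob}(\mathcal U\setminus\mathcal I). \tag{12}$$
The upper bounds of Lemma 4, with $m=2^n$, give $q_j\ge1/n-(2+o(1))\theta_n$ for all $j$. (For the areas 0 and 1 those bounds are trivial.) This proves the upper bound on $d(n,L)$.

Fix $0<\eta<1/2$ and let $\eta n\le j\le(1-\eta)n$. Both sets of patterns are then exponentially large, and $\theta_n\to0$. By (4) and Lemma 4,
$$\operatorname{Prob}(\mathcal U)-\operatorname{Prob}(\mathcal I)=2\theta_n-1/n+o(\theta_n). \tag{13}$$
Put $r=\lceil L/\log n\rceil$. Since $r=o(L)$, the same formula holds for the corresponding events at a node of height $L-r$.

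Give each such node the pair of indicators of its two events, and propagate these pairs through the last $r$ layers. By monotonicity, on $\mathcal U\setminus\mathcal I$ the pair arriving at the root is $(1,0)$. Since $1/r=o(\theta_n)$, formula (2) gives
$$\operatorname{Prob}(\mathcal U\setminus\mathcal I)\le(2\theta_n-1/n)_++o(\theta_n).$$
With (12) and (13), this shows that $1/n-q_j\ge\min(1/n,2\theta_n)-o(\theta_n)$. Sum over $j$, use $n\theta_n=O(1)$, and let $\eta\to0$. ∎

## 10. The effect of finite width.

We return to the construction of [9]. The input points are divided into sets $I_1,I_2,I_3,I_4$ of sizes $(\rho-\tau)n$, $\gamma n$, $\tau n$, $\tau n$, where $\gamma=1-\rho-\tau\le\rho-\tau$. A pattern of $F$ stimulates all of $I_3$ and none of $I_4$. It omits any $j\le\gamma n$ points of $I_1$, and stimulates exactly the first $j$ points of $I_2$. The widths are given by $N_0=n$ and
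$$N_{r+1}=\text{the least even integer}\ \ge\tau^{-1}N_r\log N_r.$$
We assume that $\tau$ and $\gamma$ stay above a fixed positive number, on which the constants below may depend.

Put $\Delta=(\log n)^{-1/2}$ and $e_r=\sqrt{(n+r)/N_r}$. Since $N_r\ge n(\log n)^r$,
$$\sum_{r\ge1}e_r=O(\Delta),\qquad\sum_{r\ge2}e_r=O(\Delta^2). \tag{14}$$
By Hoeffding's inequality [8], an average of $N_r$ independent bits deviates from its mean by more than $e_r$ with probability at most $2e^{-2(n+r)}$. A union bound shows that the following holds with probability $1-O(e^{-n})$.

$(*)$ For every $r\ge1$ and every $f\in\{0,1\}^n$, the area of the image of $f$ changes by at most $e_r$ from $\mathcal L_{r-1}$ to $\mathcal L_r$.

Let $\hat\sigma_L^+$ and $\hat\sigma_L^-$ be the fractions of $\mathcal L_L$ excited by some pattern of $F$ and by all of them, respectively.

**LEMMA 7.** *As $n\to\infty$, with probability tending to 1 uniformly in $L\ge1$,*
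$$\hat\sigma_L^+-\rho=(1+o(1))\min(\gamma,\theta_n)+O(\Delta),\qquad\rho-\hat\sigma_L^-=(1+o(1))\min(\rho-\tau,\theta_n)+O(\Delta).$$

*Proof. Upper bounds.* Every pattern of $F$ lies between $I_3$ and the complement of $I_4$. So $(*)$ gives $\hat\sigma_L^+\le\rho+\gamma+O(\Delta)$ and $\hat\sigma_L^-\ge\tau-O(\Delta)$. This suffices when $\theta_n\ge1$.

Otherwise put $r=\lceil2L/\log\log n\rceil$. Then $r=o(L)$, and $N_j\ge ne^{2L}$ for $j\ge r$. Condition on the first $r$ layers, assuming that they satisfy $(*)$. In $\mathcal L_r$ there are at most $2^n$ images of patterns of $F$, all of area $\rho+O(\Delta)$. By (1), two randomly chosen outputs are independent trees over $\mathcal L_r$, except with probability $O(1/n)$.

The last assertion of Lemma 4 now shows that $\hat\sigma_L^+$ has conditional mean at most $\rho+(1+o(1))\theta_n+O(\Delta)$. The coupling of two outputs shows that its conditional variance is $O(1/n)$. Chebyshev's inequality and duality give the two upper bounds.

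*Lower bounds.* Let $k=\lfloor n/\log n\rfloor$, and fix a set $I_1'\subset I_1$ of $\gamma n$ points. Assign cost 1 to $I_1'$. Assign cost 0 to $I_1\setminus I_1'$, to $I_3$, and to the first $\gamma n-k$ points of $I_2$. Assign cost $\infty$ to the rest. The fractions of costs 0 and 1 are $z=\rho-k/n$ and $\beta=\gamma$. Propagate the costs through the finite net by the rule of Section 5.

By induction, a neuron of cost at most $k$ is excited by the points of cost 0 together with some set $C\subset I_1'$ with $|C|\le k$. The pattern of $F$ that omits $I_1'\setminus C$ stimulates all these points. Hence $\hat\sigma_L^+\ge\hat\Phi_L(k)$, where $\hat\Phi_r$ is the empirical distribution function of the costs in $\mathcal L_r$.

Given the earlier layers, $\hat\Phi_r(y)$ is an average of independent bits and has mean $\mathcal T\hat\Phi_{r-1}(y)$. Finite costs are integers. So, with probability $1-O(e^{-n})$, we have $\hat\Phi_r\ge\mathcal T\hat\Phi_{r-1}-e_r$ on $[0,k]$ for all $r$.

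The map $\mathcal T$ preserves order on $[0,k]$, since its values there depend only on the values of its argument there. By (5), $\mathcal T(\Phi-u)=\mathcal T\Phi-u$ for every constant $0\le u\le\Phi(0)$. As $z\ge\tau$, induction and (14) give, for large $n$,
$$\hat\Phi_r\ge\Phi_r-(e_1+\dots+e_r)\quad\text{on }[0,k].$$
Lemma 1 now gives the lower bound on $\hat\sigma_L^+-\rho$, because $\log k\sim\log n$ and $k/n\le\Delta^2$.

For $\rho-\hat\sigma_L^-$, use the cost of silencing a neuron, in which OR adds and AND takes the minimum. Assign cost 1 to $I_1$, cost 0 to $I_4$ and to the last $\gamma n-k$ points of $I_2$, and cost $\infty$ to the rest. A neuron of cost at most $k$ is silenced by a pattern of $F$ that omits at most $k$ points of $I_1$. The same argument applies with $z=1-\rho-k/n$ and $\beta=\rho-\tau$. ∎

The error term $\Delta$ cannot be made smaller in order.

**LEMMA 8.** *There is $c>0$ such that, with probability tending to 1, some two patterns of $F$ have images whose areas differ by at least $c\Delta$ in every layer $\mathcal L_r$, $r\ge1$.*

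*Proof.* Choose $h=\lfloor\gamma n/2\rfloor$ disjoint pairs of points in $I_1$. For $\xi\in\{-1,1\}^h$, let $f_\xi\in F$ omit one point of each pair, as selected by $\xi$. Let $Z(\xi)$ be the number of neurons of $\mathcal L_1$ that $f_\xi$ excites.

Each neuron depends on at most two components of $\xi$. Thus $Z$ is a multilinear polynomial of degree at most 2, and
$$Z(\xi)-Z(-\xi)=2\sum_{j=1}^hb_j\xi_j,$$
where the $b_j$ are its linear coefficients.

Each $b_j$ is a sum of $N_1$ independent contributions, one from each neuron, of absolute value at most $1/2$. Each contribution is symmetric, since interchanging the two points of the $j$-th pair reverses its sign. It equals $\pm1/2$ when one line of the neuron goes to this pair and the other goes to $I_3$ (for AND) or $I_4$ (for OR). This event has probability $4\tau/n$.

Hence $v=\mathcal Eb_j^2\ge N_1\tau/n\ge\log n$, and $\mathcal Eb_j^4\le3v^2+v/4\le4v^2$. Hölder's inequality gives
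$$\mathcal E|b_j|\ge v^{3/2}(\mathcal Eb_j^4)^{-1/2}\ge\tfrac12\sqrt{\log n}.$$
Rewiring one neuron changes $\sum_j|b_j|$ by at most 2. By the Efron–Stein inequality [3], this sum has variance at most $2N_1=O(n\log n)$. It therefore exceeds $h\sqrt{\log n}/4$ with probability tending to 1.

Choose $\xi$ so that $b_j\xi_j=|b_j|$ for all $j$. The images of $f_\xi$ and $f_{-\xi}$ in $\mathcal L_1$ then differ in area by at least $h\sqrt{\log n}/(2N_1)\ge2c\Delta$, for a suitable $c>0$. By $(*)$ and (14), all later layers together change this difference by only $O(\Delta^2)$. ∎

Let $V_L=\hat\sigma_L^+-\hat\sigma_L^-$ be the fraction of live neurons. It is at least the difference in area of any two output patterns, so Lemma 8 gives $V_L\ge c\Delta$. Together with Lemma 7, this shows that $V_L$ lies between two constant multiples of $\min(1,\theta_n)+\Delta$. By the Proposition, the average of $\max_P|U_P^{(2)}|$ over all ordered pairs of output neurons, repetition allowed, is exactly $V_L^2/4$.

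## 11. Conclusion.

Lemmas 4–8 and the last paragraph prove the following.

**THEOREM.** *Fix $\alpha,c>0$ and $s\ge2$, and let $n\to\infty$. In* (i) *and* (ii)*, let $F$ be any set of $m\ge e^{\alpha n}$ patterns of a common area $\rho$.*

(i) *In the wide net, the intersecting area $\sigma_L^-$ of $F$ satisfies $\rho-\sigma_L^-\to0$ if and only if $L/\log^2n\to\infty$. In that case*
$$\rho-\sigma_L^-\sim\frac{3\log^2n}{\pi^2L},$$
*and a neuron is live with asymptotically twice this probability.*

(ii) *In the wide net, let $K\le m$ and $K\to\infty$. Then $D_2(K,L)\to0$ if and only if $L/(\log\log K)^2\to\infty$. In that case*
$$D_s(K,L)\sim\binom s2\rho^{s-2}\,\frac{9(\log\log K)^4}{\pi^4L^2}.$$

(iii) *In the wide net on all $2^n$ patterns, let $L\ge cn\log^2n$. The total variation distance between the law of a neuron and the uniform law on $T_1,\dots,T_n$ is asymptotic to $\min\bigl(1,\,6n\log^2n/(\pi^2L)\bigr)$.*

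(iv) *Take the finite net and the pattern space of Section 10, with $\tau$ and $\gamma$ bounded away from 0. For any $L=L(n)\ge1$, with probability tending to 1, the average of $\max_P|U_P^{(2)}|$ over the ordered pairs of outputs lies between two positive constant multiples of*
$$\min\Bigl(1,\frac{\log^4n}{L^2}\Bigr)+\frac1{\log n}.$$

By (i) and the Proposition, the wide net becomes independent under every category exactly when almost all its neurons have become constant on the pattern space. The neurons that remain live are also hard to detect by training. By Lemma 4, a sample of $M\to\infty$ patterns, drawn independently of the net, shows both values of a neuron with probability at most $(2+o(1))\theta(M,L)$. In the regime $L/\log^2n\to\infty$ of (i), detecting a fixed fraction $a$ of the live neurons therefore requires $M\ge\exp\bigl(n^{\sqrt a-o(1)}\bigr)$.

These statements concern the independence requirement of [9]. They do not determine the error probability of the decision rule proposed there.
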